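# A short proof of the convergence rate of deep ReLU neural network approximation in Bochner spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dũng, Nguyen and Pham considered Hilbert-valued functions of infinitely many Gaussian variables whose Hermite coefficients satisfy a weighted $\ell_2$-summability condition. They proved that non-adaptive deep ReLU networks of size $n$ approximate such functions with error $O((n/\log n)^{-1/q})$. We give a short self-contained proof of this theorem, including its bounds on depth, dimensions and supports, under a weaker assumption. The network rounds each variable once and then runs the three-term recurrence at the rounded point. The same construction gives the Jacobi case, with depth $O(\log n)$.

## 1. Introduction

The purpose of this paper is to give a simple proof of the main theorem of Dũng, Nguyen and Pham [6, Theorem 3.6] on deep ReLU neural network approximation in Bochner spaces.

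The theorem is motivated by the diffusion equation $-\operatorname{div}(a(\mathbf y)\nabla u(\mathbf y))=f$ with a lognormal coefficient. Under suitable conditions, the Hermite generalized polynomial chaos (gpc) coefficients of $u$ are $\ell_2$-summable with weights whose reciprocals belong to $\ell_q$ [2]. For any Hilbert-valued function $v=\sum v_{\mathbf s}H_{\mathbf s}$ with summability of this kind, [6] constructs a network $(\phi_{\mathbf s})_{\mathbf s\in\Lambda}$ of size at most $n$, independent of $v$, such that

$$
\Big\|v-\sum_{\mathbf s\in\Lambda}v_{\mathbf s}\phi_{\mathbf s}\Big\|_{L_2(\mathbb R^\infty,X,\gamma)}\le C\,(n/\log n)^{-1/q}. \tag{1.1}
$$

The proof in [6] expands each $H_{\mathbf s}$ into monomials and replaces each monomial by an approximate product network from [15, 12]. It then has to bound the monomial coefficients, adapt the accuracy to each $\mathbf s$, estimate the network outside a cube, and sum the costs over pairs of multi-indices. It also uses a restricted range inequality from weighted approximation theory [8]. The related works [5, 13, 9] rely on approximate products as well. On bounded domains, monomials have been avoided by factoring over the roots [4, 1] or by using the Chebyshev recurrence [10], but the errors of the approximate products must still be followed through the computation.

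We use no approximate products. A number with $N$ binary digits can be multiplied exactly by any real number by means of $N$ on/off switches. So we round each variable to $N=O(\log n)$ digits. On a downward closed set $\Lambda$, the three-term recurrence then produces every $H_{\mathbf s}$ at the rounded point, with one multiplication per index. The size is $O(|\Lambda|N)$, however large the degrees and the intermediate values are. What remains is a univariate estimate, which follows from the recurrence and the identity $H_k'=\sqrt k\,H_{k-1}$.

The device of exact evaluation at a rounded point is due to Liang and Srikant [7, Theorem 2]. They applied it to monomials on $[0,1]$, in networks containing both ReLU and discontinuous step units. Digit extraction by networks appears already in [3], and Safran and Shamir [11] used it for multiplication in pure ReLU networks. Our contribution is to combine this device with the recurrence on a downward closed set, and to show that the combination proves the theorem of [6] directly.

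The argument also gives slightly more than [6]. The condition $\theta\ge4/q$ on the weights is relaxed to $\theta\ge 1/q$, and (1.1) itself holds with $\theta=0$. In the Jacobi case [6, Theorem 4.5], the depth drops from $O(\log n\log\log n)$ to $O(\log n)$. As in [6], connections may skip layers and the magnitude of the network weights is unrestricted. We use both features, so we do not recover the results of [13, 9] for more restrictive architectures. Nor do we treat the uniform estimate for Taylor expansions in [6, Theorem 4.7].

Section 2 contains the network construction. Section 3 proves the main theorem, and Section 4 treats the Jacobi measure.

**Notation.** We write $\mathbb F$ for the set of sequences $\mathbf s=(s_j)_{j\in\mathbb N}$ of non-negative integers with finite support $\nu_{\mathbf s}:=\{j:s_j>0\}$. The unit sequences are $\mathbf e^j$, and $|\mathbf s|_1:=\sum_j s_j$. Inequalities in $\mathbb F$ are componentwise. A set $\Lambda\subset\mathbb F$ is *downward closed* if $\mathbf s'\le\mathbf s\in\Lambda$ implies $\mathbf s'\in\Lambda$. A probability measure on $\mathbb R$ and its infinite product are denoted by the same letter, and $\|\cdot\|$ is the scalar $L_2$ norm for either. We put $t_+:=\max(t,0)$. The constant $C$ may change from line to line.

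## 2. Deep ReLU neural networks

We use the networks of [6]. A *ReLU network* $\Phi$ of depth $L(\Phi)=L$ has $L-1$ hidden layers and an output layer. A hidden neuron computes the positive part of an affine function of the inputs and of the neurons in all earlier layers. An output is such an affine function, without the positive part. The *size* $W(\Phi)$ is the number of nonzero weights and biases.

We describe networks as programs. An instruction computes an affine function of the inputs and of earlier values, or the positive part of one. Any value $z$ can be stored in the two neurons $z_+$ and $(-z)_+$. Hence a program with $w$ nonzero coefficients and $r$ outputs, whose chains of dependent instructions have length at most $l$, gives a network with $W\le4w+2r$ and $L\le l+1$.

Define the *switch* $S$ and its ReLU version $S_\lambda$, $\lambda>0$, by

$$
S(t,z):=\begin{cases}z,&t\ge0,\\0,&t<0,\end{cases}
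\qquad
S_\lambda(t,z):=\big(z-\lambda(-t)_+\big)_+-\big(-z-\lambda(-t)_+\big)_+ .
$$

Since $S_\lambda(t,z)=\operatorname{sign}(z)\,(|z|-\lambda(-t)_+)_+$, we have

$$
|S_\lambda(t,z)|\le|z|,\qquad\text{and}\qquad S_\lambda(t,z)=S(t,z)\ \text{ if }\ t\ge0\ \text{ or }\ \lambda|t|\ge|z|. \tag{2.1}
$$

Let $\mu$ be a probability measure on $\mathbb R$ with orthonormal polynomials $(P_k)_{k\ge0}$. They satisfy a three-term recurrence

$$
P_k(y)=(\alpha_ky+\beta_k)P_{k-1}(y)+\kappa_kP_{k-2}(y),\qquad P_0=1,\quad P_{-1}=0. \tag{2.2}
$$

Given $R>0$ and $N\in\mathbb N$, divide $[-R,R]$ into $2^N$ equal cells of the form $[a,b)$, the last one being closed. Let $Q(y)$ be the left endpoint of the cell containing $y$. For $k\ge1$ and $\mathbf s\in\mathbb F$ put

$$
\widetilde P_k(y):=\begin{cases}P_k(Q(y)),&|y|\le R,\\0,&|y|>R,\end{cases}
\qquad
P_{\mathbf s}(\mathbf y):=\prod_{j\in\nu_{\mathbf s}}P_{s_j}(y_j),
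\qquad
\widetilde P_{\mathbf s}(\mathbf y):=\prod_{j\in\nu_{\mathbf s}}\widetilde P_{s_j}(y_j).
$$

**Lemma 2.1.** *Let $\Lambda\subset\mathbb F$ be finite, nonempty and downward closed, and let $d\in\mathbb N$ satisfy $|\mathbf s|_1\le d$ on $\Lambda$. Let $\varepsilon>0$ satisfy $\|P_k-\widetilde P_k\|\le\varepsilon$ for $1\le k\le d$. Then one can construct a ReLU network $\boldsymbol\phi=(\phi_{\mathbf s})_{\mathbf s\in\Lambda}$ such that:*

- *(a) $W(\boldsymbol\phi)\le C|\Lambda|N$ and $L(\boldsymbol\phi)\le C(N+d)$, with an absolute constant $C$;*
- *(b) $\phi_{\mathbf s}$ is computed by a subnetwork with inputs $(y_j)_{j\in\nu_{\mathbf s}}$, and is supported in $[-R-1,R+1]^{|\nu_{\mathbf s}|}$;*
- *(c) $\|P_{\mathbf s}-\phi_{\mathbf s}\|\le2d\varepsilon\,e^{d\varepsilon}$ for all $\mathbf s\in\Lambda$.*

*Proof.* **Step 1.** We first compute $\widetilde P_{\mathbf s}$ exactly, using the switch $S$. Put $h_i:=2^{1-i}R$. For every $j$ with $\mathbf e^j\in\Lambda$, run the bisection

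$$
r_{j,0}:=y_j+R,\qquad t_{j,i}:=r_{j,i-1}-h_i,\qquad r_{j,i}:=r_{j,i-1}-S(t_{j,i},h_i),\qquad i=1,\dots,N. \tag{2.3}
$$

If $|y_j|\le R$, then $t_{j,i}\ge0$ exactly when the $i$th binary digit of $(y_j+R)/(2R)$ is $1$, where the number $1$ is written as $0.11\ldots$. Therefore

$$
\Pi_j(z):=-Rz+\sum_{i=1}^Nh_i\,S(t_{j,i},z)
$$

equals $Q(y_j)z$ for all $z\in\mathbb R$ whenever $|y_j|\le R$.

Set $f_{\mathbf 0}:=1$ and go through the other $\mathbf s\in\Lambda$ in order of increasing $|\mathbf s|_1$. With $j:=\max\nu_{\mathbf s}$ and $k:=s_j$, set

$$
f_{\mathbf s}:=S\Big(R-|y_j|,\ \alpha_k\Pi_j(f_{\mathbf s-\mathbf e^j})+\beta_kf_{\mathbf s-\mathbf e^j}+\kappa_kf_{\mathbf s-2\mathbf e^j}\Big), \tag{2.4}
$$

omitting the last term if $k=1$. Then $f_{\mathbf s}=\widetilde P_{\mathbf s}$ by induction. Indeed, both sides vanish if $|y_j|>R$. Otherwise (2.4) is the recurrence (2.2) at the point $Q(y_j)$, multiplied by $\prod_{i\in\nu_{\mathbf s}\setminus\{j\}}\widetilde P_{s_i}(y_i)$.

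**Step 2.** Replace every $S$ by $S_\lambda$ and write $|y_j|=(y_j)_++(-y_j)_+$. This gives a ReLU network with outputs $f^\lambda_{\mathbf s}$, and $f^\lambda_{\mathbf s}$ uses only the inputs $y_j$, $j\in\nu_{\mathbf s}$.

There are fewer than $|\Lambda|$ bisections (2.3). They run in parallel, and each has size and depth $O(N)$. There are fewer than $|\Lambda|$ steps (2.4), each of size $O(N)$ and depth $O(1)$, and a chain of dependent steps has length at most $d$. This proves (a) for every $\lambda$.

By the inequality in (2.1) and induction, all outputs and the second arguments of all switches are bounded in modulus by a number $B$ independent of $\mathbf y$ and $\lambda$. Let $\lambda\ge B$, and suppose that $|y_i|>R+1$ for some $i\in\nu_{\mathbf s}$. If $i=j$, the outer switch in (2.4) returns $0$ by (2.1). If $i\ne j$, the earlier outputs in (2.4) vanish by induction, and again $f^\lambda_{\mathbf s}=0$. This proves (b) for $\lambda\ge B$.

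**Step 3.** Fix $\mathbf y$. The program of Step 1 evaluates $S$ at finitely many pairs $(t,z)$. By (2.1), $S_\lambda$ agrees with $S$ at all of them once $\lambda$ is large, and then the two programs compute the same values. Thus $f^\lambda_{\mathbf s}\to\widetilde P_{\mathbf s}$ pointwise as $\lambda\to\infty$, while $|f^\lambda_{\mathbf s}|\le B$. By dominated convergence we can fix $\lambda\ge B$ so that $\phi_{\mathbf s}:=f^\lambda_{\mathbf s}$ satisfies $\|\widetilde P_{\mathbf s}-\phi_{\mathbf s}\|\le\varepsilon$ for all $\mathbf s\in\Lambda$.

Finally, write each factor of $\widetilde P_{\mathbf s}$ as $P_{s_j}+(\widetilde P_{s_j}-P_{s_j})$ and expand. The norm of a product of functions of distinct variables is the product of their norms, so

$$
\|P_{\mathbf s}-\widetilde P_{\mathbf s}\|\le(1+\varepsilon)^d-1\le d\varepsilon\,e^{d\varepsilon}.
$$

The triangle inequality gives (c). ∎

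## 3. Bochner spaces with Gaussian measure

### 3.1. Truncation and rounding of the Hermite gpc expansion

Let $\gamma$ be the standard Gaussian measure, with density $g(y)=(2\pi)^{-1/2}e^{-y^2/2}$. Its orthonormal polynomials are the Hermite polynomials $H_k$. We use the classical identities [14, §5.5]

$$
yH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1},\qquad H_k'=\sqrt k\,H_{k-1}. \tag{3.1}
$$

Let $X$ be a separable Hilbert space and $\mathcal L_2(X):=L_2(\mathbb R^\infty,X,\gamma)$. Each $v\in\mathcal L_2(X)$ has an expansion $v=\sum_{\mathbf s\in\mathbb F}v_{\mathbf s}H_{\mathbf s}$ with $v_{\mathbf s}\in X$, and Parseval's identity reads $\|v\|^2_{\mathcal L_2(X)}=\sum_{\mathbf s}\|v_{\mathbf s}\|_X^2$. For $0<q<\infty$ and $\theta\ge0$ put $p_{\mathbf s}(\theta):=\prod_j(1+s_j)^\theta$. The hypothesis of [6] is the following.

**Assumption A$_{q,\theta}$.** There are positive weights $\boldsymbol\sigma=(\sigma_{\mathbf s})_{\mathbf s\in\mathbb F}$, with $\sigma_{\mathbf s'}\le\sigma_{\mathbf s}$ for $\mathbf s'\le\mathbf s$ and $\sigma_{\mathbf e^i}\le\sigma_{\mathbf e^j}$ for $i<j$, such that

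$$
\sum_{\mathbf s\in\mathbb F}(\sigma_{\mathbf s}\|v_{\mathbf s}\|_X)^2\le M^2<\infty,\qquad\sum_{\mathbf s\in\mathbb F}p_{\mathbf s}(\theta)^q\sigma_{\mathbf s}^{-q}<\infty .
$$

We keep the index set and the constants of [6], the last one being defined for $\theta>0$:

$$
\Lambda(\xi):=\{\mathbf s:\sigma_{\mathbf s}^q\le\xi\},\qquad
K_q:=\max\Big(1,\sum_{\mathbf s}\sigma_{\mathbf s}^{-q}\Big),\qquad
K_{q,\theta}:=\max\Big(1,\sum_{\mathbf s}p_{\mathbf s}(\theta)^q\sigma_{\mathbf s}^{-q}\Big)^{1/(\theta q)}.
$$

The first lemma collects the standard counting and truncation arguments, as in [6, Lemmas 3.1–3.3].

**Lemma 3.1.** *Let $v$ satisfy Assumption A$_{q,\theta}$, let $\xi>0$, and put $m:=|\Lambda(\xi)|$.*

- *(a) The set $\Lambda(\xi)$ is downward closed, $m\le K_q\xi$, and $\nu_{\mathbf s}\subset\{1,\dots,m\}$ for $\mathbf s\in\Lambda(\xi)$.*
- *(b) If $\theta>0$, then $|\nu_{\mathbf s}|\le|\mathbf s|_1\le K_{q,\theta}\,\xi^{1/(\theta q)}$ for $\mathbf s\in\Lambda(\xi)$.*
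- *(c) If $\|H_{\mathbf s}-\phi_{\mathbf s}\|\le\eta$ for all $\mathbf s\in\Lambda(\xi)$, then*

$$
\Big\|v-\sum_{\mathbf s\in\Lambda(\xi)}v_{\mathbf s}\phi_{\mathbf s}\Big\|_{\mathcal L_2(X)}\le M\xi^{-1/q}+M\sigma_{\mathbf 0}^{-1}K_q\,\xi\eta .
$$

*Proof.* (a) Monotonicity of the weights makes $\Lambda(\xi)$ downward closed. Summing $1\le\xi\sigma_{\mathbf s}^{-q}$ over this set gives $m\le K_q\xi$. If $j\in\nu_{\mathbf s}$, then $\mathbf e^1,\dots,\mathbf e^j\in\Lambda(\xi)$, so $j\le m$.

(b) We have $|\mathbf s|_1^{\theta q}\le p_{\mathbf s}(\theta)^q\le\xi\,p_{\mathbf s}(\theta)^q\sigma_{\mathbf s}^{-q}\le K_{q,\theta}^{\theta q}\,\xi$.

(c) Outside $\Lambda(\xi)$ we have $\sigma_{\mathbf s}>\xi^{1/q}$. By Parseval's identity, the omitted part of the expansion has norm at most $M\xi^{-1/q}$. Each of the $m$ terms $v_{\mathbf s}(H_{\mathbf s}-\phi_{\mathbf s})$ has norm at most $M\sigma_{\mathbf 0}^{-1}\eta$. ∎

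**Lemma 3.2.** *Let $\omega\in\mathbb N$, $R:=3\sqrt\omega$ and $2^N\ge18\omega$. Then*

$$
\|H_k-\widetilde H_k\|\le(8/9)^{\omega/2}+18\omega\,2^{-N},\qquad1\le k\le\omega .
$$

*Proof.* Consider first the region $|y|>R$. If $P=\sum_{l<2\omega}c_lH_l$, then (3.1) and orthonormality give

$$
\|yP\|\le\Big\|\sum_lc_l\sqrt{l+1}\,H_{l+1}\Big\|+\Big\|\sum_lc_l\sqrt l\,H_{l-1}\Big\|\le\sqrt{8\omega}\,\|P\|.
$$

Apply this to $H_k,yH_k,\dots,y^{\omega-1}H_k$, which all have degree less than $2\omega$. We obtain

$$
\|H_k\mathbf 1_{\{|y|>R\}}\|\le R^{-\omega}\|y^\omega H_k\|\le(9\omega)^{-\omega/2}(8\omega)^{\omega/2}=(8/9)^{\omega/2}.
$$

Now let $I\subset[-R,R]$ be a cell. Its length $h=2^{1-N}R$ satisfies $Rh=18\omega2^{-N}\le1$. For $y,t\in I$ we have $g(y)/g(t)=e^{(t-y)(t+y)/2}\le e^{Rh}\le e$. The Cauchy–Schwarz inequality therefore gives

$$
|H_k(y)-H_k(Q(y))|^2g(y)\le e\,h\int_I|H_k'(t)|^2g(t)\,dt,\qquad y\in I.
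$$

Integrate over $y\in I$ and sum over the cells. Since $\|H_k'\|^2=k\le R^2/9$ by (3.1), we get

$$
\|(H_k-\widetilde H_k)\mathbf 1_{[-R,R]}\|^2\le e\,h^2k\le(Rh)^2 .
$$

Adding the estimates for the two regions proves the lemma. ∎

### 3.2. Approximation by deep ReLU neural networks

We can now prove the main theorem. For $\theta\ge4/q$ it is [6, Theorem 3.6].

**Theorem 3.3.** *Let $v\in\mathcal L_2(X)$ satisfy Assumption A$_{q,\theta}$ with $\theta\ge1/q$, and let $\xi>2$. One can construct a deep ReLU network $\boldsymbol\phi_{\Lambda(\xi)}=(\phi_{\mathbf s})_{\mathbf s\in\Lambda(\xi)}$ on $\mathbb R^m$, with $m\le\lfloor K_q\xi\rfloor$, such that:*

- *(i) the network does not depend on $v$;*
- *(ii) it has at most $m$ inputs and at most $m$ outputs;*
- *(iii) each $\phi_{\mathbf s}$ is a ReLU network in the $|\nu_{\mathbf s}|\le K_{q,\theta}\xi^{1/(\theta q)}$ variables $(y_j)_{j\in\nu_{\mathbf s}}$, supported in $[-T,T]^{|\nu_{\mathbf s}|}$, where $T:=4\sqrt{\lfloor K_{q,\theta}\xi\rfloor}$;*
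- *(iv) $W(\boldsymbol\phi_{\Lambda(\xi)})\le C\xi\log\xi$;*
- *(v) $L(\boldsymbol\phi_{\Lambda(\xi)})\le C\xi^{1/(\theta q)}$;*
- *(vi) the function $\Phi_{\Lambda(\xi)}v:=\sum_{\mathbf s\in\Lambda(\xi)}v_{\mathbf s}\phi_{\mathbf s}$ on $\mathbb R^\infty$ satisfies $\|v-\Phi_{\Lambda(\xi)}v\|_{\mathcal L_2(X)}\le C\xi^{-1/q}$.*

*The constants $C$ depend only on $M$, $q$, $\boldsymbol\sigma$ and $\theta$.*

*Proof.* If $\Lambda(\xi)$ is empty, there is nothing to construct, and (vi) is Lemma 3.1(c) with $\eta=0$. Otherwise put $m:=|\Lambda(\xi)|$ and

$$
d:=\lfloor K_{q,\theta}\xi^{1/(\theta q)}\rfloor,\qquad
\omega:=\lfloor K_{q,\theta}\xi\rfloor,\qquad
R:=3\sqrt\omega,\qquad
N:=\big\lceil\log_2(18\omega\,\xi^{2+1/q})\big\rceil .
$$

Then $1\le d\le\omega$, $\ \xi/2\le\omega\le C\xi$ and $N\le C\log\xi$. By Lemmas 3.1 and 3.2, the hypotheses of Lemma 2.1 hold for $P_k=H_k$, $\Lambda=\Lambda(\xi)$ and

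$$
\varepsilon:=(8/9)^{\omega/2}+\xi^{-2-1/q}\le C\xi^{-2-1/q}.
$$

Let $\boldsymbol\phi_{\Lambda(\xi)}$ be the resulting network.

The construction does not involve $v$, which is (i). Claims (ii) and (iii) follow from Lemma 3.1(a),(b) and Lemma 2.1(b), because $R+1\le4\sqrt\omega=T$. Lemma 2.1(a) gives (iv) and (v):

$$
W\le CmN\le C\xi\log\xi,\qquad L\le C(N+d)\le C\xi^{1/(\theta q)}.
$$

Finally, $d\varepsilon\le C\xi^{-1-1/q}\le C$, so Lemma 2.1(c) yields $\|H_{\mathbf s}-\phi_{\mathbf s}\|\le C\xi^{-1-1/q}$. Lemma 3.1(c) now gives (vi). ∎

The formulation in terms of the size, [6, Theorem 3.7], follows at once.

**Corollary 3.4.** *Let $v$ be as in Theorem 3.3. For every integer $n>2$ there is a network, independent of $v$, with $W\le n$ and $L\le Cn^{1/(\theta q)}$, for which (1.1) holds. It has at most $K_qn/\log n$ inputs and outputs. Each component depends on at most $Cn^{1/(\theta q)}$ variables and is supported in a centered cube of side at most $C\sqrt{n/\log n}$.*

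*Proof.* Put $\xi_n:=cn/\log n$, where $c:=\min(1,1/C)$ and $C$ is the constant in (iv). If $\xi_n>2$, apply Theorem 3.3 and note that $C\xi_n\log\xi_n\le n$. Otherwise $n/\log n\le2/c$, and the zero network suffices, since $\|v\|_{\mathcal L_2(X)}\le M/\sigma_{\mathbf 0}$. ∎

### 3.3. Remarks and applications

**The case $\theta=0$.** A downward closed set containing $\mathbf s$ has more than $|\mathbf s|_1$ elements. Under Assumption A$_{q,0}$ alone we may therefore take $d=\omega=\lfloor K_q\xi\rfloor$ in the proof. Theorem 3.3 then holds with $K_q$ and $1$ in place of $K_{q,\theta}$ and $1/(\theta q)$. In particular, the rate (1.1) does not require the factors $p_{\mathbf s}(\theta)$.

**Disjoint components.** Our components share neurons, whereas those in [6] are disjoint. Theorem 3.3 holds in that form too. The subnetwork computing $\phi_{\mathbf s}$ consists of $|\nu_{\mathbf s}|$ bisections and $|\mathbf s|_1$ steps (2.4). Since $\theta q\ge1$, separate copies of these subnetworks have total size at most

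$$
CN\sum_{\mathbf s\in\Lambda(\xi)}(1+|\mathbf s|_1)\le CN\xi\sum_{\mathbf s\in\mathbb F}p_{\mathbf s}(\theta)^q\sigma_{\mathbf s}^{-q}\le C\xi\log\xi .
$$

**An explicit value of $\lambda$.** In Lemma 2.1 one may take $B=\max(1,R)A^d$, where $A:=1+\max_{1\le k\le d}(3R|\alpha_k|+|\beta_k|+|\kappa_k|)$. In Step 1 of its proof, the first argument of every switch has the form $\pm(y_j-a)$, where $a$ is a cell endpoint. By (2.1), $f_{\mathbf s}^\lambda=\widetilde P_{\mathbf s}$ unless some $y_j$, $j\in\nu_{\mathbf s}$, lies within $B/\lambda$ of a cell endpoint. This event has Gaussian measure at most $d(2^N+1)B/\lambda$. Hence $\lambda=B+4d(2^N+1)B^3\varepsilon^{-2}$ suffices.

**Applications.** In [6, Theorems 3.9 and 3.11], the results on elliptic PDEs with lognormal inputs and on holomorphic functions are obtained by verifying Assumption A$_{q,\theta}$ and applying the statement of Corollary 3.4. Those deductions need no change.

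## 4. Bochner spaces with Jacobi measure

### 4.1. Rounding of the Jacobi polynomials

Let $a,b>-1$, and let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-y)^a(1+y)^b$. Its orthonormal polynomials are $J_k=c_kP_k^{(a,b)}$, where $P_k^{(a,b)}$ are the classical Jacobi polynomials, $c_k>0$ and $c_0=1$. In this section $\mathcal L_2(X):=L_2([-1,1]^\infty,X,\mu)$ and $v=\sum_{\mathbf s}v_{\mathbf s}J_{\mathbf s}$. The hypothesis of [6] is now the following.

**Assumption B.** There are numbers $\delta_j>1$ with $\sum_j\delta_j^{-q}<\infty$, and numbers $\rho_j>0$ with $c_k\rho_j^{-k}\le\delta_j^{-k}$ for all $j,k\in\mathbb N$, such that

$$
\sum_{\mathbf s\in\mathbb F}(\sigma_{\mathbf s}\|v_{\mathbf s}\|_X)^2\le M^2<\infty,\qquad\text{where }\ \sigma_{\mathbf s}:=\prod_j\rho_j^{s_j}/c_{s_j}.
$$

Since $\delta_j\to\infty$, we may number the variables so that $(\delta_j)$ is non-decreasing. The set $\Lambda(\xi)$ and the function $\Phi_{\Lambda(\xi)}v$ are defined as before.

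**Lemma 4.1.** *Let $R=1$ and $\tau:=\max(a,b)+5/2$. Then $\|J_k-\widetilde J_k\|\le C_{a,b}\,k^\tau2^{-N}$ for all $k\ge1$.*

*Proof.* Put $r:=\max(a,b)+1>0$. By [14, (4.3.3), (4.21.7), (7.32.2)],

$$
c_k\le C_{a,b}\sqrt k,\qquad
\big(P_k^{(a,b)}\big)'=\tfrac12(k+a+b+1)P_{k-1}^{(a+1,b+1)},\qquad
\max_{[-1,1]}\big|P_{k-1}^{(a+1,b+1)}\big|=\binom{k-1+r}{k-1}.
$$

The binomial coefficient is $O(k^r)$, so $|J_k'|\le C_{a,b}k^\tau$ on $[-1,1]$. The claim follows from $|y-Q(y)|\le2^{1-N}$. ∎

### 4.2. Approximation by deep ReLU neural networks

The following is [6, Theorem 4.5] with a smaller depth.

**Theorem 4.2.** *Let $v$ satisfy Assumption B, and put $K:=\prod_j(1-\delta_j^{-q})^{-1}$. For every integer $n\ge4$ one can construct a ReLU network $(\phi_{\mathbf s})_{\mathbf s\in\Lambda(\xi_n)}$ on $\mathbb R^m$, where $m:=\lfloor Kn/\log n\rfloor$ and $\xi_n>0$ is suitably chosen, such that:*

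- *(i) the network does not depend on $v$;*
- *(ii) it has at most $m$ inputs and at most $m$ outputs;*
- *(iii) $W\le n$;*
- *(iv) $L\le C\log n$;*
- *(v) each $\phi_{\mathbf s}$ is a ReLU network in the variables $(y_j)_{j\in\nu_{\mathbf s}}$, and $\|v-\Phi_{\Lambda(\xi_n)}v\|_{\mathcal L_2(X)}\le C(n/\log n)^{-1/q}$.*

*The constants $C$ depend only on $M$, $q$, $a$, $b$ and $(\delta_j)$.*

*Proof.* Let $\xi>2$. Since $\sigma_{\mathbf s}\ge\prod_j\delta_j^{s_j}$, the set $\Lambda(\xi)$ is contained in the downward closed set

$$
\Lambda':=\Big\{\mathbf s:\prod_j\delta_j^{qs_j}\le\xi\Big\}.
$$

As in Lemma 3.1(a), $|\Lambda'|\le K\xi$, and $\Lambda'$ involves only variables $y_j$ with $j\le K\xi$. On $\Lambda'$ we have $|\mathbf s|_1\le d:=\lceil\log\xi/(q\log\delta_1)\rceil$.

By Lemma 4.1, we can apply Lemma 2.1 to $\Lambda'$ with

$$
R:=1,\qquad N:=\big\lceil\log_2(d^{\tau+1}\xi^{1+1/q})\big\rceil,\qquad\varepsilon:=C_{a,b}\,d^\tau2^{-N}.
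$$

Keep only the outputs indexed by $\Lambda(\xi)$. Since $N\le C\log\xi$ and $d\varepsilon\le C\xi^{-1-1/q}$, we obtain

$$
W\le C\xi\log\xi,\qquad L\le C\log\xi,\qquad\|J_{\mathbf s}-\phi_{\mathbf s}\|\le C\xi^{-1-1/q}.
$$

Moreover $\|v_{\mathbf s}\|_X\le M$, because $\sigma_{\mathbf s}\ge1$. Parseval's identity and the triangle inequality give

$$
\|v-\Phi_{\Lambda(\xi)}v\|_{\mathcal L_2(X)}\le M\xi^{-1/q}+MK\xi\cdot C\xi^{-1-1/q}\le C\xi^{-1/q}.
$$

It remains to take $\xi=\xi_n=cn/\log n$ as in the proof of Corollary 3.4, using the zero network when $\xi_n\le2$. ∎

## References

[1] B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga. Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks. arXiv:2211.12633, 2022.

[2] M. Bachmayr, A. Cohen, R. DeVore, and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM Math. Model. Numer. Anal.*, 51:341–363, 2017.

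[3] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 10:2159–2173, 1998.

[4] J. Daws and C. Webster. Analysis of deep neural networks with quasi-optimal polynomial approximation rates. arXiv:1912.02302, 2019.

[5] D. Dũng. Collocation approximation by deep neural ReLU networks for parametric and stochastic PDEs with lognormal inputs. *Sb. Math.*, 214:479–515, 2023.

[6] D. Dũng, V. K. Nguyen, and D. T. Pham. Deep ReLU neural network approximation in Bochner spaces and applications to parametric PDEs. arXiv:2111.05854, 2021.

[7] S. Liang and R. Srikant. Why deep neural networks for function approximation? *International Conference on Learning Representations*, 2017. arXiv:1610.04161.

[8] D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 3:1–105, 2007.

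[9] C. Marcati, M. Marić, C. Schwab, and J. Zech. Neural and spectral operator surrogates on Gaussian spaces. arXiv:2607.08492, 2026.

[10] H. Montanelli, H. Yang, and Q. Du. Deep ReLU networks overcome the curse of dimensionality for bandlimited functions. arXiv:1903.00735, 2019.

[11] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. arXiv:1610.09887, 2016.

[12] C. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl. (Singap.)*, 17:19–55, 2019.

[13] C. Schwab and J. Zech. Deep learning in high dimension: Neural network approximation of analytic functions in $L^2(\mathbb R^d,\gamma_d)$. arXiv:2111.07080, 2021.

[14] G. Szegő. *Orthogonal Polynomials*. 4th edition, American Mathematical Society, 1975.

[15] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.
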